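\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{A Short Proof of Test-Time Scaling for Beam Search\\ via Count Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-filtered beam search (CF-Beam) decodes from a large language model (LLM) by ranking prefixes according to sampled token frequencies, after dropping rarely sampled tokens. \citet{he2026} proved a regret bound for this method whose search error is governed by token-level coverage. The hard step is to show that the optimal prefix is seldom overtaken, for which they develop truncated positive and inverse binomial moment bounds and then decouple the scores of overlapping paths. In this paper, we replace these estimates by a single injection. Whenever a competitor overtakes the optimal prefix, we move a fixed number of sample counts from each of its edges to the corresponding optimal edge and compare two multinomial weights. This shows that the probability of overtaking is at most a power of the true likelihood ratio, and the regret bound follows by summation. The proof is self-contained and gives the full theorem, with the constant $48$ in the pruning exponent improved to $30$. It also covers the reward-model-free variant.
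\end{abstract}

\section{Introduction}

A fixed LLM often gives better answers when more computation is spent on decoding. Best-of-$N$ and Best-of-Majority spend it on complete responses, and their guarantees depend on the inverse probability of sampling the whole optimal response \citep{huang2025,di2025}. This quantity can be exponential in the response length. Beam search instead compares partial responses and extends only the best few.

\citet{he2026} recently quantified the benefit. Their main result (Theorem~2 of that paper) bounds the regret of CF-Beam when optimal prefixes have a likelihood advantage. It implies that the optimal response survives with a per-prefix sample size that is polynomial in the horizon and nearly linear in the inverse probability of the hardest optimal token. Most of their proof is devoted to high moments of ratios of empirical path probabilities, which leads to the following question:
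\begin{quote}
\emph{Can the regret bound for CF-Beam be proved at full strength by comparing two paths directly, with no moment estimates?}
\end{quote}
There are three obstacles. A competitor may use tokens of arbitrarily small probability, whose frequencies have large relative errors. Its score is dependent on the optimal score, because the two paths share samples. Finally, the pruning bound must decrease with the beam width and contain no factor of the horizon or the vocabulary size, which a union bound over individual frequencies does not deliver.

We answer the question affirmatively.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Count Switching.} We show that a competitor overtakes the optimal prefix with probability at most $\rho^{m/2}$, where $\rho$ is their true likelihood ratio and $m$ is proportional to the sample size (Lemma~\ref{lem:switch}). One change of variables in the multinomial formula handles both paths, including their rare tokens and shared samples.
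\item \textbf{Regret Analysis.} From this one lemma we derive the main theorem of \citet{he2026}, with a slightly weaker sample-size condition and a smaller pruning error (Theorem~\ref{thm:main}).
\item \textbf{Reward-Model-Free Regret.} The same argument gives their bound for the variant that uses no reward model (Corollary~\ref{cor:free}).
\end{itemize}

\section{Preliminaries}

The setting, algorithm and assumptions are those of \citet{he2026}. We fix a prompt $x$ and drop it from the notation.

\paragraph{Problem Setting and Decoding.}
Let $\cA$ be a finite vocabulary. A \emph{prefix} of depth $t\le L$ is a sequence $s=(a_1,\dots,a_t)\in\cA^t$, and a \emph{response} is a prefix of depth $L$. We write $s_i=(a_1,\dots,a_i)$ and $s_0=\emptyset$. The reference policy $\pi=\pi_{\rm ref}$ gives a next-token distribution $\pi(\cdot\mid v)$ at each prefix $v$ of depth less than $L$, and
\[
\pi(s):=\prod_{i=1}^t\pi(a_i\mid s_{i-1}).
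\]
The decoder can only draw samples from these distributions.

\paragraph{Goal and Evaluation.}
Responses have a true reward $r^\star:\cA^L\to[0,1]$, maximized at $y^\star=(a_1^\star,\dots,a_L^\star)$. The decoder sees a reward model $\hat r:\cA^L\to[0,1]$. If it outputs $\hat y$, its regret is
\[
\mathrm{Reg}:=r^\star(y^\star)-\EE[r^\star(\hat y)].
\]
Let $s_t^\star=(a_1^\star,\dots,a_t^\star)$. A \emph{competitor} of depth $t\in[L]$ is any $s\in\cA^t\setminus\{s_t^\star\}$.

\begin{definition}[Coverage coefficients]
Let $C_t^\star:=1/\pi(a_t^\star\mid s_{t-1}^\star)<\infty$. The token-level and sequence-level coverage coefficients are, respectively,
\[
C=C^\star_{\max}:=\max_{t\in[L]}C_t^\star
\qquad\text{and}\qquad
\overline C:=\prod_{t=1}^LC_t^\star .
\]
\end{definition}

\section{Algorithm}

Algorithm~\ref{alg:cf} states CF-Beam. It ranks a prefix $s=(a_1,\dots,a_t)$ by its empirical probability
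\[
\hat\pi(s):=\prod_{i=1}^t\hat\pi(a_i\mid s_{i-1}),
\]
or equivalently by the additive score $Q(s)=\log\hat\pi(s)$. Any fixed tie-breaking rule may be used, and a default response is returned if the beam becomes empty.

\begin{algorithm}[ht]
\caption{CF-Beam \citep{he2026}}\label{alg:cf}
\begin{algorithmic}[1]
\STATE \textbf{Input:} beam width $b\ge1$, sample size $N$, positive thresholds $\beta_1,\dots,\beta_L$.
\STATE $\cB_0\gets\{\emptyset\}$.
\FOR{$t=1,\dots,L$}
\STATE At each $v\in\cB_{t-1}$, draw $N$ independent tokens from $\pi(\cdot\mid v)$.
\STATE Let $H(v,a)$ count the draws equal to $a$, and set $\hat\pi(a\mid v)\gets H(v,a)/N$.
\STATE $\cD_t\gets\{(v,a):v\in\cB_{t-1},\ \hat\pi(a\mid v)\ge\beta_t\}$. \hfill (filtering)
\STATE $\cB_t\gets$ the $\min\{b,|\cD_t|\}$ members $s$ of $\cD_t$ with the largest $\hat\pi(s)$. \hfill (pruning)
\ENDFOR
\STATE \textbf{Output:} a maximizer $\hat y$ of $\hat r$ on $\cB_L$.
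\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Technical Assumptions}

Two assumptions concern the reward model, and the third gives optimal prefixes a likelihood advantage.

\begin{assumption}[Reward estimation error]\label{as:rm}
$\sum_{y\in\cA^L}\pi(y)\,(\hat r(y)-r^\star(y))^2\le\epsilon_{\rm RM}^2$.
\end{assumption}

\begin{assumption}[Globally optimal response]\label{as:opt}
The maximizer $y^\star$ is unique, $r^\star(y^\star)=1$, and $|\hat r(y^\star)-r^\star(y^\star)|\le\epsilon_{\rm opt}$.
\end{assumption}

\begin{assumption}[Prefix competitiveness]\label{as:gap}
For some $\kappa\in(0,1]$, every competitor $s$ of every depth $t\in[L]$ satisfies
\[
\rho_s:=\frac{\pi(s)}{\pi(s_t^\star)}\le e^{-\kappa t}.
\]
\end{assumption}

\subsection{Regret Upper Bound}

\paragraph{Pre-sampled histograms.}
As in \citet{he2026}, we draw the counts $H(v,\cdot)$ in advance, independently for all prefixes $v$ of depth less than $L$, and let the algorithm look up those it needs. No prefix is expanded twice, so the law of the run is unchanged. Now $\hat\pi$ is defined on the whole tree. We say that a prefix $s$ of depth $t$ \emph{passes} if $\hat\pi(a_i\mid s_{i-1})\ge\beta_i$ for all $i\le t$. Every member of $\cD_t$ passes.

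\begin{definition}[Good events]
Let $\cE_\beta$ be the event that $y^\star$ passes. Let $\cE_b$ be the event that, for every $t\in[L]$, $s_t^\star\in\cD_t$ implies $s_t^\star\in\cB_t$. Put $\cE:=\cE_\beta\cap\cE_b$.
\end{definition}

On $\cE$, $s_{t-1}^\star\in\cB_{t-1}$ implies $s_t^\star\in\cB_t$ for each $t$, and hence $y^\star\in\cB_L$.

\begin{theorem}[Regret of CF-Beam]\label{thm:main}
Let Assumptions~\ref{as:rm}--\ref{as:gap} hold. Let $L\ge2$, $\beta_t=(1-1/L)/C_t^\star$ for $t\in[L]$, and
\begin{equation}\label{eq:N}
N\ge\frac{30C}{\kappa^2}\max\{3,\log(2C)\}.
\end{equation}
Then Algorithm~\ref{alg:cf} satisfies
\begin{align}
\mathrm{Reg}&\le\PP(\cE^c)+\epsilon_{\rm opt}+2\sqrt{\overline C\,\epsilon_{\rm RM}^2},\label{eq:regret}\\
\PP(\cE^c)&\le
\underbrace{L\exp\Bigl(-\frac{N}{2CL^2}\Bigr)}_{\text{filtering error}}
+\underbrace{\frac{2C}{b}\exp\Bigl(-\frac{\kappa^2N}{30C}\Bigr)}_{\text{pruning error}}.\label{eq:search}
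\end{align}
\end{theorem}

Theorem~2 of \citet{he2026} assumes $N\ge(48C/\kappa^2)\max\{2,\log(2C)\}$, which implies \eqref{eq:N}. Its conclusions are \eqref{eq:regret} and \eqref{eq:search} with $48$ in place of $30$. Theorem~\ref{thm:main} therefore contains that result, and their sample-complexity corollary follows unchanged.

\paragraph{Proof sketch.}
Suppose a competitor $s$ and the optimal prefix both pass, and $s$ scores at least as high. At each step after the two paths fork, move $m$ counts from the edge of $s$, which has $n_i$ of them, to the optimal edge, which has $n_i^\star$. Filtering makes all these counts large compared with $m$. The ratio of the old multinomial weight to the new one is therefore roughly
\[
\Bigl(\rho_s\prod_i\frac{n_i^\star}{n_i}\Bigr)^m .
\]
The product is at most one precisely because $s$ scores at least as high. The move is injective, and half of the likelihood gap pays for the approximation, so the event has probability at most $\rho_s^{m/2}$. Pruning the optimal prefix takes $b$ such events, and Markov's inequality gives the pruning error. The other two error terms need a few lines each. Appendix~\ref{app:proof} contains the complete proof.

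\subsection{Comparison with the Original Proof}\label{sec:compare}

The only earlier proof we know is that of \citet{he2026}. It compares a competitor with the optimal prefix in three stages. First, it bounds truncated positive moments of a binomial variable through falling factorials. Second, it bounds truncated inverse moments through a separate identity. (These two bounds form their Lemma~6.) Third, it multiplies each bound along a path and joins the two dependent paths by Cauchy--Schwarz at twice the moment order (their Lemma~4). The resulting moment bound is then turned into a tail bound by balancing a linear term against a quadratic one (in their Lemma~5).

Lemma~\ref{lem:switch} replaces all of this. It works only on the bad event, where the ratio of empirical scores is at most one, so that ratio never has to be estimated. It also works with the joint law of all counts, so nothing has to be decoupled.

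The outer structure is due to \citet{he2026}, and we keep it: the good events, the Chernoff bound for filtering, the first-moment count of competitors, and the summation of competitors by probability mass. Our reward step is a pointwise form of their change of measure (their Lemma~2). It follows \citet{di2025} in bounding one squared error by a weighted sum of squared errors, here with empirical weights.

\subsection{Extension to Reward Model Free Setting}

Self-consistent CF-Beam outputs a maximizer of $\hat\pi$ on $\cB_L$ in the last line of Algorithm~\ref{alg:cf}. The following statement contains Corollary~2 of \citet{he2026} and is proved in Appendix~\ref{app:free}.

\begin{corollary}\label{cor:free}
Let Assumption~\ref{as:gap} and \eqref{eq:N} hold, and let $\beta_t=1/(2C_t^\star)$. Then self-consistent CF-Beam satisfies
\[
\mathrm{Reg}\le L\exp\Bigl(-\frac N{8C}\Bigr)
+\frac{2C}{b}\exp\Bigl(-\frac{\kappa^2N}{30C}\Bigr)
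+\Bigl[C\exp\Bigl(-\frac{\kappa^2N}{30C}\Bigr)\Bigr]^L .
\]
\end{corollary}

\section{Related Works}

\citet{huang2025} analyzed Best-of-$N$ in terms of coverage and reward-model error. \citet{di2025} placed a frequency filter before reward-based selection, and \citet{he2026} brought that filter to the token level. \citet{meister2020} and \citet{fadeeva2025} studied other aspects of beam search, namely its implicit objective and its use in uncertainty estimation.

The principle behind Lemma~\ref{lem:switch} is classical. \citet[Chapter~VI]{feller1968} bounds binomial tails through ratios of neighboring terms. In combinatorics, bounding a bad set by locally modifying its members is called the switching method \citep{fack2007,hasheminezhad2010}. A shift of a single binomial count also appears in the inverse-moment calculation of \citet{he2026}. Our contribution is to shift the counts on both paths at once, in opposite directions and only on the event that the competitor overtakes.

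\section{Conclusion and Limitations}

This paper derived the regret guarantee for CF-Beam from one injection on tables of sample counts. The scope of the guarantee is the same as before: the thresholds use the unknown values $C_t^\star$, and optimal prefixes must have a likelihood advantage. We chose constants to keep the arithmetic short and do not claim that they are optimal. Extending the argument to thresholds computed from the samples is left for future work.

\appendix

\section{Regret Upper Bound: Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:free}}\label{app:proof}

Throughout, Assumption~\ref{as:gap} and \eqref{eq:N} hold and $\beta_i\ge1/(2C)$ for all $i$, as is the case in both results. Set
\[
m:=\Bigl\lfloor\frac{\kappa N}{10C}\Bigr\rfloor,
\qquad\text{so that}\qquad 9\le m\le N/10 .
\]
For a competitor $s$ of depth $t$, let $U_s$ be the event that $s$ and $s_t^\star$ both pass and $\hat\pi(s)\ge\hat\pi(s_t^\star)$.

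\subsection{Technical Lemma: Count Switching}

\begin{lemma}[Count switching]\label{lem:switch}
Every competitor $s$ satisfies $\PP(U_s)\le\rho_s^{m/2}$.
\end{lemma}

\begin{proof}
A \emph{table} $h$ has a nonnegative integer entry $h(v,a)$ for each prefix $v$ of depth less than $L$ (the row) and each token $a$. With $0^0=1$, give it the weight
\[
w(h):=\prod_{v,a}\frac{\pi(a\mid v)^{h(v,a)}}{h(v,a)!}.
\]
By the multinomial theorem, the tables with prescribed row sums $(N_v)_v$ have total weight $\prod_v1/N_v!$. Let $W$ be this total when every row sum is $N$. For each such table, $\PP(H=h)=w(h)/W$. We identify $U_s$ with the set of these tables on which it occurs.

\smallskip\noindent\textbf{The switch.}
Let $s=(a_1,\dots,a_t)$, and let $j$ be the first index with $a_j\ne a_j^\star$. For $h\in U_s$ and $j\le i\le t$, consider the two entries
\[
n_i:=h(s_{i-1},a_i),\qquad n_i^\star:=h(s_{i-1}^\star,a_i^\star).
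\]
They occupy distinct cells, and both are at least $N/(2C)\ge5m/\kappa$ because both paths pass. Form $h'$ by replacing each $n_i$ by $n_i-m$ and each $n_i^\star$ by $n_i^\star+m$. The map $h\mapsto h'$ is a fixed translation, so it is injective and all its images have the same row sums. For $i=j$, the two changes cancel within one row. Each $i>j$ changes its own pair of row sums from $(N,N)$ to $(N-m,N+m)$. Since $(N-m)!\,(N+m)!\ge(N!)^2$,
\begin{equation}\label{eq:total}
\sum_{h\in U_s}w(h')\le W.
\end{equation}

\smallskip\noindent\textbf{The change in weight.}
The paths agree before step $j$, so the definition of $w$ gives
\[
w(h)=w(h')\,\rho_s^{m}\prod_{i=j}^t\frac{(n_i-m)!\,(n_i^\star+m)!}{n_i!\;n_i^\star!}
\le w(h')\Bigl(\rho_s\prod_{i=j}^t\frac{n_i^\star+m}{n_i-m}\Bigr)^{m}.
\]
From $n_i,n_i^\star\ge5m/\kappa$ and $\kappa\le1$,
\[
\frac{n_i^\star+m}{n_i-m}
\le\frac{5+\kappa}{5-\kappa}\cdot\frac{n_i^\star}{n_i}
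\le\Bigl(1+\frac\kappa2\Bigr)\frac{n_i^\star}{n_i}.
\]
On $U_s$ we have $\prod_{i=j}^tn_i^\star/n_i=\hat\pi(s_t^\star)/\hat\pi(s)\le1$. Hence
\[
w(h)\le w(h')\bigl(\rho_se^{\kappa t/2}\bigr)^m\le w(h')\,\rho_s^{m/2},
\]
where the last step is Assumption~\ref{as:gap}. Sum over $h\in U_s$, apply \eqref{eq:total}, and divide by $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: Pruning.}
Let $\eta:=C\exp(-\kappa^2N/(30C))$. Condition \eqref{eq:N} gives $\eta\le1/2$ and
\[
\kappa\Bigl(\frac m2-1\Bigr)\ge\frac{\kappa^2N}{20C}-\frac32\ge\frac{\kappa^2N}{30C}.
\]
The competitors of depth $t$ satisfy $\sum_s\rho_s\le1/\pi(s_t^\star)\le C^t$. By Lemma~\ref{lem:switch} and Assumption~\ref{as:gap},
\begin{equation}\label{eq:depth}
\sum_{s\in\cA^t\setminus\{s_t^\star\}}\PP(U_s)
\le\sum_s\rho_s\cdot\rho_s^{m/2-1}
\le C^te^{-\kappa t(m/2-1)}\le\eta^t .
\end{equation}
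If $\cE_b$ fails, then some $\cD_t$ contains $s_t^\star$ together with $b$ competitors that score at least as high. Thus at least $b$ of the events $U_s$ occur, and Markov's inequality gives
\begin{equation}\label{eq:prune}
\PP(\cE_b^c)\le\frac1b\sum_{t=1}^L\eta^t\le\frac{2\eta}b .
\end{equation}

\smallskip\noindent\textbf{Step 2: Filtering.}
A binomial variable $X$ with mean $\mu$ obeys the Chernoff bound
\[
\PP\bigl(X\le(1-\delta)\mu\bigr)\le e^{-\delta^2\mu/2}\qquad(0<\delta<1),
\]
which follows from Markov's inequality and $\EE e^{-\delta X}\le e^{\mu(e^{-\delta}-1)}\le e^{\mu(-\delta+\delta^2/2)}$. Each count $H(s_{t-1}^\star,a_t^\star)$ is binomial with mean $N/C_t^\star\ge N/C$. Taking $\delta=1/L$ and summing over $t$ gives $\PP(\cE_\beta^c)\le L\exp(-N/(2CL^2))$. Together with \eqref{eq:prune}, this proves \eqref{eq:search}.

\smallskip\noindent\textbf{Step 3: Final selection.}
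Write $\Delta:=\hat r-r^\star$. On $\cE$ we have $y^\star\in\cB_L$, so $\hat r(\hat y)\ge\hat r(y^\star)$, and Assumption~\ref{as:opt} gives
\[
r^\star(y^\star)-r^\star(\hat y)\le\epsilon_{\rm opt}+\Delta(\hat y).
\]
On $\cE$ the output also passes, so $\hat\pi(\hat y)\ge(1-1/L)^L/\overline C\ge1/(4\overline C)$. Here we used Bernoulli's inequality $(1-1/L)^{L/2}\ge1/2$. Off $\cE$, the loss in reward is at most one. In all cases, therefore,
\[
r^\star(y^\star)-r^\star(\hat y)
\le\mathbf 1_{\cE^c}+\epsilon_{\rm opt}
+\Bigl(4\overline C\sum_{y\in\cA^L}\hat\pi(y)\Delta(y)^2\Bigr)^{1/2}.
\]
For fixed $y$, the factors of $\hat\pi(y)$ are independent and unbiased, so $\EE\,\hat\pi(y)=\pi(y)$. Taking expectations and applying Jensen's inequality and Assumption~\ref{as:rm} proves \eqref{eq:regret}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}\label{app:free}

\begin{proof}
Step~1 applies as written, and Step~2 with $\delta=1/2$ gives $\PP(\cE_\beta^c)\le Le^{-N/(8C)}$. If $\cE$ holds and the output is a response $s\ne y^\star$, then $U_s$ occurs. By \eqref{eq:prune} and the case $t=L$ of \eqref{eq:depth},
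\[
\mathrm{Reg}\le\PP(\hat y\ne y^\star)\le Le^{-N/(8C)}+\frac{2\eta}b+\eta^L.\qedhere
\]
\end{proof}

\end{document}
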